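# How Much Memorization Does Input Curvature Buy?

Claude

*Autonomous unpublished manuscript*

## Abstract

Input loss curvature, the trace of the loss Hessian with respect to the input, is used as a cheap proxy for memorization. The bounds offered in its support carry offsets that grow with the sample size $m$, and they have no converse. We ask how much an arbitrary learner can memorize on a curvature budget $K$. First, for random labels and every input distribution, we show that memorization is linear in $K$ until it saturates. The slope is set by the Gaussian noise needed to hide a sample among $m$ others. Second, we show that privacy and curvature multiply. For inputs in the unit ball of any dimension, the worst case under $\epsilon$-differential privacy is, apart from one error stability term,
$$(1+o(1))\;\tau\min\Big\{1,\frac{K}{2\log (m\tau^2)}\Big\},\qquad \tau=\tanh(\epsilon/2).$$
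Third, fitting all labelings of $m$ points costs curvature $(2+o(1))\log m$, whatever the model size. Under the Frobenius norm of the Hessian, or any Schatten norm with $p>1$, the cost stays bounded.

## 1 Introduction

Deep networks can fit labels that carry no information (Zhang et al., 2017). Feldman (2019) measures such memorization by the effect that deleting a sample has on the prediction at that sample. Because this requires retraining, Garg et al. (2024) proposed input loss curvature as a substitute.

Ravikumar et al. (2024a) sought to explain why the substitute works. They give three pairwise inequalities between privacy, memorization and curvature, and they observe that memorization is roughly linear in curvature. Their memorization–curvature inequality cannot identify the slope, however, because its additive offset exceeds the largest possible memorization score (Section 4). They also use three quantities as curvature: the sum of the absolute eigenvalues of the Hessian, its trace, and, in experiments, its squared Frobenius norm.

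In this paper we treat curvature as a resource and ask: *how much memorization does a given amount of it buy?* We place no restriction on the architecture or the algorithm. One might expect a constant budget to buy everything in high dimension, since random points are then far apart. This is true for a bound on the gradient or on the largest Hessian eigenvalue. It is false for the trace.

Our contributions are the following.

- For every input distribution, we give upper and lower bounds on random-label memorization with the same leading constant (Theorem 5.1).
- For arbitrary labels, we bound memorization by the product of a privacy factor and a curvature factor, and we find the exact worst-case constant (Theorem 5.2).
- We determine the cost of memorization in every Schatten norm of the Hessian. It grows without bound only for $p=1$ (Theorem 5.3).

## 2 Preliminaries and Notation

A training set $S$ is a multiset of $m$ independent samples $z_i=(x_i,y_i)$ from a distribution $\mathcal D$ on $\mathbb R^d\times\mathcal Y$, where $|\mathcal Y|=q$. The input marginal is $\mu$, and $S^{\setminus i}$ omits $z_i$. A randomized algorithm $\mathcal A$ returns a hypothesis $h_S$ with loss $\ell(h_S,z)\in[0,1]$. The population and empirical risks are $R$ and $R_{emp}$.

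A *binary classifier* is a function $h:\mathbb R^d\to[0,1]$ giving the probability of answering $+1$. Its loss is its error probability, $\frac12-y(h(x)-\frac12)$. It *fits* $(x,y)$ if this loss is zero. The *random-label* setting means binary classifiers with labels that are uniform signs, independent of the inputs.

We write $Z\sim N(0,I_d)$ and $P_tf(x)=\mathbb Ef(x+\sqrt tZ)$. The density of $\sqrt tZ$ is $\gamma_t$, and $p_t=\mu*\gamma_t$. Logarithms are natural.

## 3 Background

**Differential Privacy.** An algorithm is $\epsilon$-differentially private ($\epsilon$-DP) if adding or deleting one sample changes the probability of any output event by a factor of at most $e^\epsilon$ (Dwork et al., 2006). We set $\tau=\tanh(\epsilon/2)$. The case $\epsilon=\infty$, $\tau=1$ imposes no constraint.

**Memorization.** Feldman's score and its average are
$$\mathrm{mem}(\mathcal A,S,i)=\mathbb E_{\mathcal A}\big[\ell(h_{S^{\setminus i}},z_i)-\ell(h_S,z_i)\big],\qquad \mathrm{Mem}(\mathcal A)=\mathbb E_S\,\frac1m\sum_i\mathrm{mem}(\mathcal A,S,i).$$

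**Generalization and Error Stability.** Let $\mathrm{Gap}(\mathcal A)=\mathbb E[R(h_S)-R_{emp}(h_S,S)]$. Then $\mathrm{Mem}-\mathrm{Gap}=\mathbb E[R(h_{S^{\setminus 1}})-R(h_S)]$. If deleting a sample changes the expected risk by at most $\beta$, it follows that
$$|\mathrm{Mem}(\mathcal A)-\mathrm{Gap}(\mathcal A)|\le\beta. \tag{1}$$
For random labels $R\equiv\frac12$, so $\mathrm{Mem}=\mathrm{Gap}=\mathbb E\frac1m\sum_i y_i(h_S(x_i)-\frac12)$.

**Input Loss Curvature.** For $K>0$, let $\mathcal F_K$ be the set of $C^2$ functions $f:\mathbb R^d\to[0,1]$ with $|\Delta f|\le K$ everywhere, where $\Delta=\mathrm{tr}\,\nabla^2$. An algorithm has *curvature at most $K$* if $x\mapsto\ell(h,(x,y))$ lies in $\mathcal F_K$ for every output $h$ and every label $y$. For $f\in\mathcal F_K$, Dynkin's formula gives
$$P_tf-f=\tfrac12\int_0^tP_s\Delta f\,ds,\qquad\text{so}\qquad |P_tf-f|\le Kt/2. \tag{2}$$

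**Hiding Noise.** Let $I_x(t)=\mathrm{KL}\big(N(x,tI_d)\,\|\,p_t\big)$. For $n\ge1$ define
$$t_n(x)=\inf\{t>0: I_x(t)\le\log n\},\qquad \Psi(n)=\mathbb E_{x\sim\mu}\min\{1,Kt_n(x)\},$$
with $\inf\emptyset=\infty$. Informally, $t_n(x)$ is the noise variance at which a noisy copy of $x$ can no longer be traced to its source among $n$ candidates.

## 4 Related Work

**Input Loss Curvature.** The closest result is Theorem 5.1 of Ravikumar et al. (2024a). For a loss bounded by $L$, its offset contains $m\beta/L+(4m-1)\gamma/L$. The generalization constant $\gamma$ chosen in their appendix is at least $2L/m$, so the offset exceeds one. Similar terms appear in the membership inference analysis of Ravikumar et al. (2024b). Sule et al. (2026) bound memorization in diffusion models by Frobenius curvature and nearest-neighbour distance, with an offset that they bound by $O(m)$. These works use a Taylor expansion at a single sample. We study the average score, use curvature away from the samples, and prove converses.

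**Memorization and Smoothness.** Bubeck and Sellke (2021) bound the Lipschitz constant of an interpolating model from below, and their bound disappears as parameters are added. Wu et al. (2022) prove a bound of order $m^{1/d}$ for unrestricted models, which is a constant once $d\ge\log m$. Theorem 5.3 grows with $m$ for every model size and dimension. Logarithmic costs are also known for smoothing the maximum function in $\ell_\infty$ geometry (Bentkus, 1990; Samakhoana and Grimmer, 2025). Our explicit interpolant uses the standard log-sum-exp smoothing (Nesterov, 2005).

**Privacy.** The total variation bound $\tanh(\epsilon/2)$ is known (Kairouz et al., 2015). Che et al. (2026) give tight bounds on memorization from privacy alone, attained by geometric noise (Ghosh et al., 2009). We use the same noise. The product with curvature is, to our knowledge, new.

**Gaussian Channels.** Our upper bounds adapt soft covering (Han and Verdú, 1993); see Goldfeld et al. (2020) for Gaussian-smoothed empirical measures. Our lower bound uses the union bound of random coding (Polyanskiy et al., 2010) together with an obstacle problem. Lemma A.1 combines the derivative formula of Verdú (2010) with a Poincaré estimate of the kind used by Polyanskiy and Verdú (2014). The hiding noise is a per-sample form of the collapse time of diffusion models (Biroli et al., 2024).

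## 5 Sharp Links Between Curvature, Memorization and Privacy

Theorem 5.1 relates memorization to curvature for each input distribution. Theorem 5.2 adds privacy and arbitrary labels. Theorem 5.3 compares the different notions of curvature.

### 5.1 Memorization and Input Loss Curvature

**Theorem 5.1 (Curvature Buys Memorization Linearly).** *Let $\mu$ be any distribution on any $\mathbb R^d$, let the labels be random, and let $1\le b\le\log m$. Then*
$$\frac12\Psi(me^{b})-\frac7b\;\le\;\sup_{\mathcal A}\mathrm{Mem}(\mathcal A)\;\le\;\frac12\Psi(me^{-b})+\frac7{\sqrt b},$$
*where the supremum is over all algorithms with curvature at most $K$.*

*Sketch of Proof.* Once each $x_i$ has received noise of variance about $t_m(x_i)$, the two classes have nearly the same empirical distribution. By (2), this noise moves $h(x_i)$ by at most $Kt_m(x_i)/2$, which gives the upper bound. For the converse, we surround each $x_i$ by a cell that contains its noisy copies up to variance $t_m(x_i)$. We spend the full curvature budget on that cell, with a sign determined by $y_i$, and clip the result in a way that adds no curvature. Appendix A.3 has the details.

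**Interpreting the Theory.** The two bounds differ only in the additive errors and in replacing $\log m$ by $\log m\pm b$. Here $b$ may grow arbitrarily slowly. Thus the attainable memorization is about
$$\tfrac12\,\mathbb E\min\{1,\ \text{curvature}\times\text{hiding noise}\}.$$
An isolated sample takes a lot of noise to hide and is cheap to memorize. A prototypical sample with a random label is expensive. The supremum in the theorem is also the Rademacher complexity of $\mathcal F_K$.

### 5.2 Privacy, Memorization and Input Loss Curvature

**Theorem 5.2 (Privacy and Curvature Multiply).** *Let $\mathcal D$ be arbitrary, let $\mathcal A$ be $\epsilon$-DP with curvature at most $K$, and put $N=m\tau^2/q$.*

*(a) For $1\le b\le\log N$,*
$$\mathrm{Gap}(\mathcal A)\le\tau\big(\Psi(Ne^{-b})+14/\sqrt b\big).$$

*(b) If the inputs lie in a ball of radius $r$, $N>1$ and $0<a<\sqrt{2\log N}$, then*
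$$\mathrm{Gap}(\mathcal A)\le\tau\min\Big\{1,\ \frac{Kr^2}{(\sqrt{2\log N}-a)^2}+2e^{-a^2/4}\Big\}.$$

*(c) Let $q=2$ and $N\to\infty$. Uniformly over $\epsilon\in(0,\infty]$ and $Kr^2\ge1$,*
$$\sup_{d,\mathcal D,\mathcal A}\mathrm{Gap}(\mathcal A)=(1+o(1))\,\tau\min\Big\{1,\frac{Kr^2}{2\log N}\Big\},$$
*where the supremum ranges over the settings of (b). There are binary classifiers for which both $\mathrm{Gap}$ and $\mathrm{Mem}$ attain this value.*

By (1), parts (a) and (b) also bound $\mathrm{Mem}(\mathcal A)$ after adding $\beta$. The earlier bound adds $m\beta$.

*Sketch of Proof.* We split the loss into a smoothed part and a remainder. The smoothed part generalizes for every algorithm. Curvature confines the remainder to a short interval, and privacy lets the algorithm exploit only a fraction $\tau$ of that interval. For sharpness, we interpolate a thresholded private histogram. See Appendix A.5.

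**Interpreting Theorem 5.2.** Separate bounds from privacy and from curvature would give the smaller of the two factors. The true worst case is their product. Privacy also lowers the effective sample size inside the logarithm from $m$ to $m\tau^2$.

**Remark.** Only the curvature at noisy copies of the data matters. Let $C_{\rm train}(s)$ and $C_{\rm test}(s)$ be the expected curvature of $h_S$ at a training sample and at a fresh sample, each with input noise $\sqrt sZ$. For inputs in a ball of radius $r$ and $t=r^2/(\sqrt{2\log(m/q)}-a)^2$, with $0<a<\sqrt{2\log(m/q)}$, we prove
$$\Big|\mathrm{Gap}(\mathcal A)-\frac12\int_0^t\big(C_{\rm train}(s)-C_{\rm test}(s)\big)\,ds\Big|\le2e^{-a^2/4}. \tag{3}$$
The error does not depend on $K$. Some control away from the samples is unavoidable, since an interpolant can be constant near every training point.

### 5.3 Memorization and the Choice of Hessian Norm

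Say that $m$ points are *shattered with budget $K$* if every labeling of them is fitted by a $C^2$ binary classifier $h$ with $\sup_x|\Delta h(x)|\le K$. Let $K_{\rm tr}(m)$ be the infimum of such $K$ over all dimensions and all sets of $m$ points in the unit ball. Define $K_p(m)$ in the same way from the Schatten norm $\|\nabla^2h(x)\|_p$, the $\ell_p$ norm of the eigenvalues.

**Theorem 5.3 (The Price of Memorizing Everything).** *As $m\to\infty$,*
$$K_{\rm tr}(m)=(2+o(1))\log m.$$
*Uniform random points on the unit sphere attain this with high probability whenever $d/\log m\to\infty$. For all $m\ge2$ and $1\le p\le\infty$, up to absolute constants,*
$$K_p(m)\asymp\min\Big\{\log m,\ \frac p{p-1}\Big\}.$$

*Sketch of Proof.* The lower bound for the trace is the smoothing argument above. A difference of two log-sum-exp functions at inverse temperature $2\log m$ matches it. For $p>1$, the lower bound restricts to the span of about $e^{p/(p-1)}$ points, and the upper bound uses a smoothed $\ell_{2p/(p-1)}$ norm. See Appendix A.6.

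**Interpreting Theorem 5.3.** The three quantities called curvature behave differently. The trace and the sum of absolute eigenvalues limit memorization in every dimension. A constant Frobenius budget suffices to memorize $m$ points in dimension $m$, for every $m$. Any guarantee for the Frobenius proxy must therefore use the dimension, the data or the training method.

## 6 Worked Example

Let $\mu=N(0,\sigma^2I_k)$ on a $k$-dimensional subspace of $\mathbb R^d$. Write $v=\sigma^2/t$ and $\|x\|^2=(1+\xi)k\sigma^2$. Then
$$I_x(t)=\frac k2\Big[\log(1+v)+\frac{\xi v}{1+v}\Big].$$
At $\xi=0$ this gives $t_n(x)=\sigma^2/(n^{2/k}-1)$. The derivative of $\log(1+v)$ in $\log v$ is $v/(1+v)$. Hence a small $\xi$, together with a shift of $\log m$ by $b\ll\min\{k,\log m\}$, changes $\log t_m(x)$ by $O(|\xi|+b/k+b/\log m)$.

Let $k,m\to\infty$, so that $\xi\to0$ in probability, and take $b=\sqrt{\min\{k,\log m\}}$. For random labels, Theorem 5.1 gives
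$$\sup_{\mathcal A}\mathrm{Mem}(\mathcal A)=\frac12\min\Big\{1,\frac{K\sigma^2}{m^{2/k}-1}\Big\}+o(1).$$
Full memorization costs $m^{2/k}/\sigma^2$ when $k\ll\log m$, and $2\log m/(k\sigma^2)$ when $k\gg\log m$. The ambient dimension plays no role.

## 7 Conclusion

Curvature buys memorization at a rate set by the hiding noise of the data, and privacy scales the worst-case rate by $\tanh(\epsilon/2)$. The results have three limits. They concern the average score of the most memorizing algorithm, and we run no experiments on how close trained networks come to it. The converse for each distribution is proved for random labels without privacy, while the private bound is shown to be sharp in the worst case. Finally, the error terms decay only as powers of $\log m$, so the sharp constants are asymptotic.

## Impact Statement

This work is theoretical. It may inform the choice of curvature statistic in privacy audits. Low average memorization does not protect any particular individual.

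## References

- Bentkus (1990). Smooth approximations of the norm and differentiable functions with bounded support in Banach space $\ell_\infty^k$. *Lithuanian Math. J.*
- Biroli, Bonnaire, de Bortoli, Mézard (2024). Dynamical regimes of diffusion models. *Nature Communications.*
- Bubeck, Sellke (2021). A universal law of robustness via isoperimetry. arXiv:2105.12806.
- Che, Xu, Yuan (2026). Memorization is not extraction: tight differential-privacy bounds and audit blind spots. arXiv:2608.27782.
- Dwork, McSherry, Nissim, Smith (2006). Calibrating noise to sensitivity in private data analysis. *TCC.*
- Feldman (2019). Does learning require memorization? A short tale about a long tail. arXiv:1906.05271.
- Garg, Ravikumar, Roy (2024). Memorization through the lens of curvature of loss function around samples. *ICML.*
- Ghosh, Roughgarden, Sundararajan (2009). Universally utility-maximizing privacy mechanisms. *STOC.*
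- Goldfeld, Greenewald, Niles-Weed, Polyanskiy (2020). Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Trans. Inf. Theory.*
- Han, Verdú (1993). Approximation theory of output statistics. *IEEE Trans. Inf. Theory.*
- Kairouz, Oh, Viswanath (2015). The composition theorem for differential privacy. *ICML.*
- Nesterov (2005). Smooth minimization of non-smooth functions. *Math. Programming.*
- Polyanskiy, Poor, Verdú (2010). Channel coding rate in the finite blocklength regime. *IEEE Trans. Inf. Theory.*
- Polyanskiy, Verdú (2014). Empirical distribution of good channel codes with nonvanishing error probability. *IEEE Trans. Inf. Theory.*
- Ravikumar, Soufleri, Hashemi, Roy (2024a). Unveiling privacy, memorization, and input curvature links. arXiv:2402.18726.
- Ravikumar, Soufleri, Roy (2024b). Curvature clues: decoding deep learning privacy with input loss curvature. arXiv:2407.02747.
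- Samakhoana, Grimmer (2025). An elementary proof of the near optimality of LogSumExp smoothing. Optimization Online.
- Sule, Yu, Shin, Liu, Hashemi, Schaeffer (2026). Loss curvature as a sampling-free proxy for memorization in diffusion models. arXiv:2610.19042.
- Verdú (2010). Mismatched estimation and relative entropy. *IEEE Trans. Inf. Theory.*
- Wu, Huang, Zhang (2022). A law of robustness beyond isoperimetry. arXiv:2202.11592.
- Zhang, Bengio, Hardt, Recht, Vinyals (2017). Understanding deep learning requires rethinking generalization. *ICLR.*

## A Proofs

### A.1 The Hiding Noise Is a Sharp Threshold

Fix $x$ and let $\iota_t=\log\big(\gamma_t(\sqrt tZ)/p_t(x+\sqrt tZ)\big)$, so that $\mathbb E\iota_t=I_x(t)$.

**Lemma A.1.** *For every $\mu$, $x$, $n\ge1$ and $a>0$,*
$$\int_0^{t_n(x)}\Pr[\iota_t\le\log n-a]\,\frac{dt}t\le\frac2a,\qquad \int_{t_n(x)}^\infty\Pr[\iota_t\ge\log n+a]\,\frac{dt}t\le\frac2a.$$

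*Proof.* With $s=t^{-1/2}$ and $u=x'-x$,
$$\iota_t=-\log\int\exp\big(s\,u\cdot Z-s^2\|u\|^2/2\big)\,\mu(dx').$$
Let $\langle\cdot\rangle$ denote the average under the probability measure proportional to $e^{-\|su-Z\|^2/2}\mu(dx')$. Its normalizer is at least $ce^{-\|Z\|^2}$, locally uniformly in $s>0$. Jensen's inequality then gives $\langle\|u\|^2\rangle\le C(1+\|Z\|^2)$, which justifies the differentiations below.

We have $\partial_s\iota_t=s\langle\|u\|^2\rangle-\langle u\rangle\cdot Z$ and $\nabla_Z\iota_t=-s\langle u\rangle$. Gaussian integration by parts gives
$$\mathbb E[\langle u\rangle\cdot Z]=s\,\mathbb E\big[\langle\|u\|^2\rangle-\|\langle u\rangle\|^2\big].$$
Therefore $\partial_sI_x=s\,\mathbb E\|\langle u\rangle\|^2$, and $I_x$ is nonincreasing in $t$. By the Gaussian Poincaré inequality $\mathrm{Var}\,g(Z)\le\mathbb E\|\nabla g(Z)\|^2$,
$$\mathrm{Var}(\iota_t)\le s^2\,\mathbb E\|\langle u\rangle\|^2=-2t\,I_x'(t).$$

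For $t<t_n(x)$ we have $I_x(t)>\log n$. Chebyshev's inequality bounds the first integral by
$$\int_0^{t_n(x)}\frac{-2I_x'(t)\,dt}{(I_x(t)-\log n+a)^2}\le\int_a^\infty\frac{2\,dv}{v^2}=\frac2a.$$
The second integral is handled in the same way, with $v=\log n+a-I_x(t)\ge a$. ∎

### A.2 Covers

A *cover of size $B$ and width $w:\mathbb R^d\to[0,1]$* consists of a probability measure $Q$, measurable functions $0\le k_x\le B$ with $\int k_x\,dQ\le1$, and a bounded function $c$, such that every $f\in\mathcal F_K$ satisfies
$$f(x)=\int fk_x\,dQ+c(x)+\zeta_f(x),\qquad 0\le\zeta_f(x)\le w(x). \tag{4}$$

Taking $k_x=0$ and $c(x)=0$ gives width $1$ at $x$. Next suppose that $k_xQ$ is obtained from a mixture of the laws $N(x,tI_d)$, $t\le T$, by deleting mass at most $\delta$. By (2), $f(x)-\int fk_x\,dQ$ lies in $[-KT/2,\ KT/2+\delta]$. Using the better of these two choices gives width $\min\{1,KT+\delta\}$ at $x$.

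**Lemma A.2.** *Suppose a cover of size $B$ and width $w$ exists.*

*(i) For fixed $x_1,\dots,x_m$ and independent uniform signs $y_i$,*
$$\mathbb E\sup_{f\in\mathcal F_K}\frac1m\sum_iy_i\big(f(x_i)-\tfrac12\big)\le\frac1{2m}\sum_iw(x_i)+\sqrt{B/m}.$$

*(ii) If $w$ takes at most $J$ values, every $\epsilon$-DP algorithm with curvature at most $K$ satisfies*
$$\mathrm{Gap}(\mathcal A)\le\tau\,\mathbb E_\mu w+\sqrt{qB/m}+\sqrt{(J-1)/m}.$$

*Proof.* (i) Note that $\|k_x\|^2_{L^2(Q)}\le B$. The first term of (4) therefore contributes at most $\mathbb E\|\frac1m\sum_iy_ik_{x_i}\|_{L^2(Q)}\le\sqrt{B/m}$. The term $c-\frac12$ does not depend on $f$ and contributes zero. Finally, $y_i\zeta_f(x_i)\le w(x_i)\mathbf 1[y_i=1]$.

(ii) Apply (4) to the loss for each label. The gap is linear in the loss, and $c$ has expected gap zero.

The first term of (4) is an inner product in $L^2(Q\times\text{counting measure on }\mathcal Y)$. One factor is $\ell(h,\cdot)$, of norm at most $\sqrt q$. The other depends only on $z$ and has norm at most $\sqrt B$. By Cauchy–Schwarz and independence of the samples, this term has expected gap at most $\sqrt{qB/m}$.

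It remains to treat the remainder $\zeta(h,z)$. Partition the samples by the value $w_j$ of $w(x)$. Let $\pi_j$ and $\hat\pi_j$ be the true and empirical masses of part $j$, and let $\mathbb E_j$ denote expectation over $z$ conditioned on that part. Put $\bar\zeta_j(h)=\mathbb E_j\zeta(h,z)\in[0,1]$. The piecewise constant loss $\bar\zeta$ has expected gap at most
$$\mathbb E\sum_j|\hat\pi_j-\pi_j|\le\sum_j\sqrt{\pi_j(1-\pi_j)/m}\le\sqrt{(J-1)/m}.$$

The loss $\zeta-\bar\zeta$ has population mean zero, so its expected gap is $\mathbb E(\bar\zeta-\zeta)(h_S,z_1)$. This is at most $\mathbb E_\mu w$, which settles the case $\epsilon=\infty$.

For finite $\epsilon$, condition on $S^{\setminus1}$. Let $W_z(h)\in[e^{-\epsilon},e^\epsilon]$ be the density of $\mathcal A(S^{\setminus1}\cup\{z\})$ relative to $\mathcal A(S^{\setminus1})$, and let $\bar W(h)=\mathbb E_jW_z(h)$. For each $h$,
$$\mathbb E_j[W_z(\bar\zeta_j-\zeta)]=\mathbb E_j[(\bar W-W_z)\zeta]\le w_j\,\mathbb E_j(\bar W-W_z)_+.$$
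Bounding the convex function $W\mapsto(\bar W-W)_+$ by its chord gives
$$\mathbb E_j(\bar W-W_z)_+\le\frac{(\bar W-e^{-\epsilon})(e^\epsilon-\bar W)}{2\sinh\epsilon}=\bar W\,\frac{2\cosh\epsilon-\bar W-1/\bar W}{2\sinh\epsilon}\le\tau\bar W.$$
The function $\bar W$ has mean one under $\mathcal A(S^{\setminus1})$. Integrating over $h$ and summing with weights $\pi_j$ gives $\tau\,\mathbb E_\mu w$. ∎

**Lemma A.3.** *(i) For $1\le b\le\log N$ and $n=Ne^{-b}$, there is a cover with $B\le4N/b$ and $w(x)\le\min\{1,Kt_n(x)\}+9/\sqrt b$.*

*(ii) For $0<a<\sqrt{2\log N}$ and $t=r^2/(\sqrt{2\log N}-a)^2$, there is a cover with $B=Ne^{-a^2/2}$ and $w(x)\le Kt+e^{-a^2/2}$ on the ball $\|x\|\le r$, with $w$ constant there.*

*Proof.* (i) Let $\eta=b^{-1/2}$, and let $Q$ have density $\frac K2\int_0^{2/K}p_t\,dt$. If $Kt_n(x)\ge1$, put $k_x=0$. Otherwise let $k_xQ$ have Lebesgue density
$$v\mapsto\frac K\eta\int_{t_n(x)}^{t_n(x)+\eta/K}\gamma_t(v-x)\,\mathbf 1\big[\gamma_t(v-x)\le ne^{b/2}p_t(v)\big]\,dt.$$
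All times in this integral are at most $2/K$. Hence $k_x\le2\sqrt b\,e^{-b/2}N\le4N/b$. Since $K\le2/t$, Lemma A.1 with $a=b/2$ bounds the deleted mass by $(2/\eta)(4/b)=8\eta$. The width is at most $Kt_n(x)+\eta+8\eta$.

(ii) Let $Q=N(0,tI_d)$, and let $k_x$ be the density of $N(x,tI_d)$ relative to $Q$, set to zero where it exceeds $B$. Put $s=r/\sqrt t$, so that $\log B=s^2/2+as$. Under $N(x,tI_d)$, the log-density has law $N(\rho^2/2,\rho^2)$ with $\rho=\|x\|/\sqrt t\le s$. The deleted mass is therefore at most $\Pr[N(0,1)>a]\le e^{-a^2/2}$. ∎

### A.3 Proof of Theorem 5.1

**Upper bound.** Combine Lemma A.2(i) with Lemma A.3(i) for $N=m$, and average over the inputs. The error is $\frac{9}{2\sqrt b}+\frac2{\sqrt b}\le\frac7{\sqrt b}$.

**Cells for the lower bound.** Let $n=me^b$. Write $\bar B(v,\rho)$ for a closed ball, and define
$$A_x=\big\{v:\ \mu\big(\bar B(v,\|v-x\|)\big)\le e^{-b/2}/m\big\}.$$
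Any distribution function $F$ of a random variable $U$ satisfies $\Pr[F(U)\le\alpha]\le\alpha$. Taking $U=\|v-x\|$ gives
$$\Pr_{x\sim\mu}[v\in A_x]\le e^{-b/2}/m\qquad\text{for every }v. \tag{5}$$
Also $p_t(v)\ge\gamma_t(v-x)\,\mu(\bar B(v,\|v-x\|))$, and so
$$\Pr[x+\sqrt tZ\notin A_x]\le\Pr[\iota_t\le\log n-b/2]. \tag{6}$$

**The algorithm.** The algorithm may depend on $\mu$. Let $\mathrm{clip}$ be the projection onto $[-1,1]$, and put $M=\lceil b\rceil$, $\delta=1/(KM)$ and $G=\mathrm{clip}(\sum_iy_i\mathbf 1_{A_{x_i}})$. Define
$$u_0=0,\qquad u_{j+1}=\mathrm{clip}(P_\delta u_j+G/M),$$
$$u=\frac1{M^2}\sum_{j=M+1}^{M+M^2}u_j,\qquad f_\theta=\frac1\delta\int_\theta^{\theta+\delta}P_su\,ds.$$
With $\theta=\delta/M$, the output is
$$h=\frac12+\frac{f_\theta}{2(1+2/M)}.$$

**Its curvature.** Since $P_\delta u_j\in[-1,1]$, we have $|u_{j+1}-P_\delta u_j|\le1/M$. Telescoping gives $|u-P_\delta u|\le1/M+2/M^2$. The function $f_\theta$ is smooth and takes values in $[-1,1]$. By the heat equation,
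$$|\Delta f_\theta|=\frac2\delta\,|P_\theta(P_\delta u-u)|\le2K(1+2/M).$$
Hence $h\in\mathcal F_K$.

**Its memorization.** Fix $i$. Let $g_1=1-\mathbf 1_{A_{x_i}}$ and $g_2=\sum_{l\ne i}\mathbf 1_{A_{x_l}}$. Since $\mathrm{clip}$ is odd and $\mathrm{clip}(s)\ge\min\{1,s\}$, we have $y_iG\ge1-g_1-g_2\ge-g_2$.

We claim that, pointwise and for all $0\le k\le\min\{j,M\}$,
$$y_iu_j\ge\frac kM-\frac1M\sum_{0\le l<k}P_{l\delta}g_1-\frac1M\sum_{0\le l<j}P_{l\delta}g_2. \tag{7}$$
This holds for $j=0$. The right side never exceeds $1$, so clipping preserves the inequality. The case $(j+1,0)$ follows from $(j,0)$ and $y_iG\ge-g_2$. For $k\ge1$, the case $(j+1,k)$ follows from $(j,k-1)$ and $y_iG\ge1-g_1-g_2$. This proves (7).

Choose $k=\lfloor M\min\{1,Kt_n(x_i)\}\rfloor$. Average (7) over $M<j\le M+M^2$ and apply $\frac1\delta\int_0^\delta P_s\,ds$ to get
$$y_if_0(x_i)\ge\frac kM-K\int_0^{k\delta}P_tg_1(x_i)\,dt-K\int_0^{(M+1)/K}P_tg_2(x_i)\,dt.$$
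In the first integral, $t\le t_n(x_i)$ and $K\le1/t$. By (6) and Lemma A.1, that term is at most $4/b$. By (5), the last term has expectation over the other inputs at most $(M+1)e^{-b/2}\le(b+2)e^{-b/2}\le4/b$. Thus $\mathbb E\,y_if_0(x_i)\ge\Psi(n)-9/b$.

Replacing $f_0$ by $f_\theta$ costs at most $2\theta/\delta=2/M$. Dividing by $1+2/M$ costs at most $2/M$ more. Therefore $2\,\mathrm{Mem}\ge\Psi(n)-13/b$. ∎

### A.4 An Explicit Interpolant

**Lemma A.4.** *Let $x_1,\dots,x_n$ be unit vectors with $x_i\cdot x_j\le\rho$ for $i\ne j$, where $0\le\rho\le\frac14$ and $n$ exceeds an absolute constant. Every labeling is fitted by a smooth binary classifier $h$ that satisfies, everywhere,*
$$|\Delta h|\le\big(2+O(\rho+1/\sqrt{\log n})\big)\log n,\qquad\|\nabla^2h\|_1=O(\log n).$$

*Proof.* Let $\lambda=\log n$ and
$$F_\pm(x)=\log\Big(n+\sum_{j:\,y_j=\pm1}e^{2\lambda\,x_j\cdot x}\Big),\qquad g=\frac{F_+-F_-}\lambda.$$
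The gradient of $F_\pm$ is $2\lambda$ times the mean of a distribution on $\{0,x_1,\dots,x_n\}$. Its Hessian is $4\lambda^2$ times the covariance of that distribution. Both Hessians are thus positive semidefinite with trace at most $4\lambda^2$. It follows that
$$\|\nabla g\|\le4,\qquad|\Delta g|\le4\lambda,\qquad\|\nabla^2g\|_1\le8\lambda.$$

At $x_i$, the function $F_\pm$ with sign $y_i$ is at least $2\lambda$, and the other is at most $(1+2\rho)\lambda+\log2$. So $y_ig(x_i)\ge c:=1-2\rho-(\log2)/\lambda$.

Let $\eta=\lambda^{-1/2}$. Let $\psi$ be the linear ramp from $0$ to $1$ on $[-c+\eta,c-\eta]$, mollified at scale $\eta$. Then $\psi=0$ below $-c$ and $\psi=1$ above $c$. Moreover $0\le\psi'\le1/(2c-2\eta)$ and $|\psi''|=O(\sqrt\lambda)$. The classifier $h=\psi(g)$ fits the labels, and both bounds follow from $\nabla^2h=\psi'(g)\nabla^2g+\psi''(g)\nabla g\nabla g^\top$. ∎

### A.5 Proof of Theorem 5.2 and Equation (3)

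**(a)** Take the cover of Lemma A.3(i). Enlarge its width by rounding $\min\{1,Kt_n(x)\}$ up to a multiple of $b^{-1/2}$, adding $9/\sqrt b$, and capping at $1$. Then $\mathbb E_\mu w\le\Psi(Ne^{-b})+10/\sqrt b$ and $J-1\le2\sqrt b$. Since $q/m=\tau^2/N$ and $N\ge e^b$, each square root in Lemma A.2(ii) is at most $2\tau/\sqrt b$.

**(b)** Centre the ball at the origin. Lemmas A.3(ii) and A.2(ii), with $J=1$ on the support of $\mu$, give $\mathrm{Gap}\le\tau(Kt+e^{-a^2/2}+e^{-a^2/4})$. The cover $k_x\equiv0$ gives $\mathrm{Gap}\le\tau$.

**Equation (3).** Use the cover of Lemma A.3(ii) with $N=m/q$. By (2), the quantity inside the absolute value is the expected gap of the smoothed loss $P_t\ell$. This loss exceeds the first term of (4) by an amount in $[0,e^{-a^2/2}]$. As in Lemma A.2(ii), that term has expected gap at most $\sqrt{qB/m}=e^{-a^2/4}$ in absolute value.

**(c)** The upper bound is part (b) with $a=\sqrt{8\log\log N}$. Then $2e^{-a^2/4}=2/(\log N)^2$, which is $o(Kr^2/\log N)$ because $Kr^2\ge1$.

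For the lower bound, let $n=\lceil N\log N\rceil$. Let $\mathcal D$ be uniform on the pairs $(re_j,+1)$, where $e_1,\dots,e_n$ is the standard basis of $\mathbb R^n$. By Lemma A.4, each sign vector $\sigma$ is fitted on these points by some $h_\sigma$ with curvature at most $K_n=(2+o(1))r^{-2}\log N$. Put $\theta=\min\{1,K/K_n\}$ and $\lambda=(m-1)/n$.

Let $c_j$ count the occurrences of $re_j$ in the dataset. Draw independent integers $\xi_j$ with $\Pr[\xi_j=k]=\tau e^{-\epsilon|k|}$, where $\xi_j=0$ if $\epsilon=\infty$. Set $\sigma_j=+1$ exactly when $c_j+\xi_j>\lfloor\lambda\rfloor$, and output $\frac12+\theta(h_\sigma-\frac12)$. This has curvature at most $K$. It is $\epsilon$-DP, because adding or deleting a sample changes one count by at most one.

Suppose $x_i=re_j$, and let $C\sim\mathrm{Bin}(m-1,1/n)$ count its other occurrences. Deleting $z_i$ flips $\sigma_j$ exactly when $C+\xi_j=\lfloor\lambda\rfloor$, and the flip raises the loss at $z_i$ by $\theta$. For integers $k\ge0$ we have $1-e^{-\epsilon k}\le2\tau k$. Also $\mathbb E|C-\lfloor\lambda\rfloor|\le2\sqrt\lambda$. Hence
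$$\theta\tau\ge\mathrm{Mem}=\theta\Pr\big[C+\xi_j=\lfloor\lambda\rfloor\big]\ge\theta\tau\big(1-4\tau\sqrt\lambda\big).$$
Since $\tau^2\lambda\le2/\log N$, we get $\mathrm{Mem}=(1-o(1))\theta\tau$. A flip has probability at most $\tau$ and changes the population risk by $\theta/n$. So $\beta\le\theta\tau/n$, and (1) gives the same asymptotics for $\mathrm{Gap}$. ∎

### A.6 Proof of Theorem 5.3

**The trace.** Suppose $m$ points in the unit ball are shattered with budget $K$. The left side of Lemma A.2(i) then equals $\frac12$. Lemma A.3(ii) with $N=m$ and $r=1$ gives
$$1\le\frac K{(\sqrt{2\log m}-a)^2}+3e^{-a^2/4}.$$
Taking $a=(\log m)^{1/4}$ yields $K\ge(2-o(1))\log m$. Lemma A.4 for orthonormal points gives the matching upper bound. It also covers random points on the sphere, for which $\rho=O(\sqrt{\log m/d})$ with high probability.

For small $m$ we use two points. If $h(x_1)=1$ and $h(x_2)=0$, then (2) at $t=4$ gives
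$$1\le4K+\mathrm{TV}\big(N(x_1,4I_d),N(x_2,4I_d)\big)\le4K+\tfrac12.$$
So $K_{\rm tr}(2)\ge\frac18$. Since $K_{\rm tr}$ is nondecreasing, $K_{\rm tr}(m)\ge c_0\log m$ for all $m\ge2$, with an absolute constant $c_0>0$.

**Lower bound for $K_p$.** Let $p'=p/(p-1)\in[1,\infty]$ and $n=\min\{m,\lfloor e^{p'}\rfloor\}\ge2$. Keep $n$ of the shattered points and restrict every classifier to their span. The Hessian of a restriction is a compression of the original Hessian, so its Schatten norm is still at most $K$. By Hölder's inequality, its trace is at most $n^{1/p'}K\le eK$ in absolute value. Therefore
$$eK\ge K_{\rm tr}(n)\ge c_0\log n\ge\tfrac{c_0}2\min\{\log m,p'\}.$$

**Upper bound for $K_p$.** Lemma A.4 and monotonicity in $m$ give $K_p(m)\le K_1(m)=O(\log m)$.

For $p>1$, take the points $e_1,\dots,e_m$ and put $\nu=2p'\ge2$. For $v\in\mathbb R^m$ define
$$F_\pm(v)=\Big(2^{-\nu}+\sum_{j:\,y_j=\pm1}|v_j|^\nu\Big)^{1/\nu}\ge\frac12.$$
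These functions are $C^2$. Let $F$ be either one, and put $\alpha_j=|v_j|/F$ on the coordinates that it uses, so that $\sum_j\alpha_j^\nu\le1$. On those coordinates,
$$|\partial_jF|=\alpha_j^{\nu-1},\qquad\nabla^2F=\frac{\nu-1}F\Big(\mathrm{diag}(\alpha_j^{\nu-2})-\nabla F\,\nabla F^\top\Big).$$
Since $2(\nu-1)\ge\nu$, we have $\|\nabla F\|\le1$. For finite $p$ we have $(\nu-2)p=\nu$, so the diagonal matrix has Schatten $p$-norm at most $1$. This is also true for $p=\infty$. Hence $\|\nabla^2F\|_p\le4(\nu-1)$.

Finally, $y_j(F_+-F_-)(e_j)\ge\frac12$ for every $j$. Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $0$ below $-\frac12$ and $1$ above $\frac12$. Then $h=\psi(F_+-F_-)$ fits the labels, and $\|\nabla^2h\|_p=O(p')$ everywhere. ∎
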